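# A Short Analysis of a Greedy Remote-Clique Algorithm by Shrinking the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *remote-clique* problem asks for $k$ vertices of greatest total pairwise distance, where distances are nonnegative and obey the triangle inequality. For $k\ge 2$ and $d$ dividing $k$, Birnbaum and Goldman used factor-revealing linear programs to show that greedily adding $d$ vertices at a time has the tight approximation ratio $(2k-2)/(k+d-2)$. We give a short, self-contained proof of their theorem for all such $k$ and $d$. Each step is compared with a subset of the optimal solution that has exactly $d$ more vertices than the current set. Two uses of a summed triangle inequality then bound the gain, with no linear program, dual multipliers, or case analysis.

**Keywords:** approximation algorithms, averaging, dispersion, greedy algorithms, remote-clique

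## 1 Introduction

### Motivation

Placing facilities, choosing server replicas, and selecting search results can all require a few objects that are far apart. A natural method is to add, again and again, whichever object or small group of objects most increases the sum of pairwise distances.

This method is easy to analyze as long as its choices are disjoint from an optimal solution. The difficulty in the published analyses comes from overlap: an optimal vertex that has already been chosen is no longer a candidate, but its edges still count toward the optimum. We show that overlap takes one line to handle if the comparison set has the right size.

### Related Work

Ravi, Rosenkrantz, and Tayi [5] proved a ratio of 4 for the algorithm that starts from a heaviest edge and then adds single vertices greedily. Hassin, Rubinstein, and Tamir [4] obtained a ratio of 2 with a different algorithm. Birnbaum and Goldman [2] introduced $d$-Greedy Augment and determined its exact ratio. Their proof treats the first step separately and divides the later steps into five cases according to the overlap. Three of these cases are settled by exhibiting feasible solutions to dual linear programs.

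The simplest earlier proof that we know is due to Borodin, Jain, Lee, and Ye [3, Theorem 1]. It allows a monotone submodular term in the objective, but it covers only $d=1$. It adds three instances of Lemma 1 below and one identity, using the multipliers

$$
\frac{1}{s-1},\qquad \frac{s-t}{k(s-1)},\qquad \frac{m}{k(k-1)},\qquad \frac{ms}{k(k-1)} .
$$

Here $m$ vertices have been chosen, $t$ of them lie outside the optimal solution, and $s$ optimal vertices remain unchosen. The proof then checks the sign of a leftover term, and it treats $s=1$ separately. Abbasi Zadeh and Ghadiri [1] adapt this calculation to a relaxed triangle inequality. Zadicario and Milo [6, Lemma 5.3] use the resulting inequality to analyze differentially private algorithms.

### Our Result

We reprove the main theorem of [2]: on metric instances with $k\ge2$ and $d$ dividing $k$, every run of $d$-Greedy Augment attains at least $(k+d-2)/(2k-2)$ times the optimal weight. Our contribution is the proof. One argument covers every $d$, every step, and every pattern of overlap. Even for $d=1$, it dispenses with one of the three inequalities in [3], along with the multipliers and the leftover term.

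### Our Technique

The proofs in [2, 3] compare the current set $T$ with the whole optimal solution. We first shrink the optimal solution to a set $S$ with $|S|=|T|+d$, which can be done without lowering its average edge weight. At this size, two facts hold.

1. A random $d$-subset of $S-T$ adds to $T$, in expectation, at least a $d/|S-T|$ share of the weight of the edges of $S$ that meet $S-T$.
2. Those edges carry at least a $|S-T|/|S|$ share of the weight of $S$.

The product of the two shares is $d/|S|$, whatever the overlap.

Several ingredients are borrowed. Lemma 1 comes from [5], in the form stated in [3]. The division of $S\cup T$ into three parts, the averaging over $d$-subsets, and the bound sought at each step come from [2]. Paying for the edges inside $S-T$ with edges to $T-S$ also appears in the local search analysis of [3], where the two sets have equal size. Passing to a subset by averaging is standard, and [2] does so for the first step. To our knowledge, what is new is to do so at every step, before considering the overlap.

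### Organization

Section 2 fixes notation and proves the one metric inequality we need. Section 3 recalls the algorithm, and Section 4 proves its guarantee. Section 5 verifies the tight example of [2], and Section 6 records two further consequences of the proof.

## 2 Preliminaries

### Notation

Let $V$ be the vertex set of a complete graph with edge weights $w(x,y)$.

- For $X\subseteq V$, we write $w(X)$ for the total weight of the edges inside $X$.
- For disjoint $X,Y\subseteq V$, we write $w(X,Y)$ for the total weight of the edges between $X$ and $Y$.
- A *$j$-subset* is a subset with $j$ elements. Empty sums are zero, and $\binom12=0$.

### Problem Definition

An instance of *remote-clique* consists of such a graph and an integer $k$ with $2\le k\le |V|$. The weights must be nonnegative, with $w(x,z)\le w(x,y)+w(y,z)$ for all distinct $x,y,z$. The goal is a $k$-subset $X\subseteq V$ maximizing $w(X)$. We fix an optimal solution $O$ and denote its average edge weight by $OPT=w(O)/\binom k2$.

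### A Summed Triangle Inequality

**Lemma 1** ([5]). *For disjoint $X,Y\subseteq V$,*

$$
|Y|\,w(X)\le (|X|-1)\,w(X,Y).
$$

*Proof.* Sum $w(x,x')\le w(x,y)+w(x',y)$ over all unordered pairs of distinct vertices $x,x'\in X$ and all $y\in Y$. Each edge inside $X$ occurs $|Y|$ times on the left. Each edge between $X$ and $Y$ occurs $|X|-1$ times on the right. □

## 3 The Algorithm

Let $d$ be a positive divisor of $k$. For disjoint $T,D\subseteq V$, the gain from adding $D$ to $T$ is

$$
\mathrm{aug}_T(D)=w(T\cup D)-w(T)=w(T,D)+w(D).
$$

**Algorithm 1** $d$-Greedy Augment [2]

```
T ← ∅
for i = 1, ..., k/d do
    D ← a d-subset of V − T maximizing aug_T(D)
    T ← T ∪ D
end for
return T
```

Ties may be broken arbitrarily. An implementation taking $O(kd\,|V|^d)$ time is given in [2].

## 4 Upper Bound

The analysis rests on the following lemma about two arbitrary sets, which may overlap in any way.

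**Lemma 2.** *Let $d\ge1$, and let $S,T\subseteq V$ satisfy $|S|=|T|+d$. If $D$ is a uniformly random $d$-subset of $S-T$, then*

$$
\mathbb E\,[\mathrm{aug}_T(D)]\ \ge\ \frac{d}{|S|}\,w(S).
$$

We first deduce the theorem of Birnbaum and Goldman and then prove the lemma.

**Theorem 3** ([2, Theorem 4]). *Let $k\ge2$ and let $d$ divide $k$. On every remote-clique instance, $d$-Greedy Augment returns a set whose average edge weight is at least*

$$
\frac{k+d-2}{2k-2}\,OPT .
$$

*In particular, it is a 2-approximation.*

*Proof.* Before step $i$ we have $|T|=(i-1)d$. A uniformly random $id$-subset of $O$ has expected weight $\binom{id}{2}OPT$, so some $id$-subset $S\subseteq O$ has at least this weight. The greedy choice is at least as good as the random choice in Lemma 2, so step $i$ gains at least

$$
\frac{d}{id}\binom{id}{2}OPT=\frac{d(id-1)}{2}\,OPT .
$$

The output therefore has weight at least

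$$
\sum_{i=1}^{k/d}\frac{d(id-1)}{2}\,OPT=\frac{k(k+d-2)}{4}\,OPT .
$$

Dividing by $\binom k2$ gives the claim. □

*Proof of Lemma 2.* Put $A=S\cap T$, $B=T-S$, $C=S-T$, and $s=|C|$. The hypothesis on the sizes says that

$$
s=|B|+d .
$$

Let $\mu$ be the average edge weight inside $C$, taken to be $0$ if $C$ has no edges. Then $w(C)=s(s-1)\mu/2$, and Lemma 1 with $(X,Y)=(C,B)$ gives $w(B,C)\ge s|B|\mu/2$. (This bound is trivial when $\mu=0$.)

Each vertex of $C$ lies in $D$ with probability $d/s$, and $\mathbb E\,[w(D)]=\binom d2\mu$. Hence

$$
\begin{aligned}
\mathbb E\,[\mathrm{aug}_T(D)]
&=\frac ds\,w(A,C)+\frac ds\,w(B,C)+\binom d2\mu\\
&\ge\frac ds\,w(A,C)+\frac{d\,(|B|+d-1)}{2}\,\mu\\
&=\frac ds\,\bigl(w(A,C)+w(C)\bigr),
\end{aligned}
\tag{1}
$$

where the last equality uses $|B|+d-1=s-1$.

Lemma 1 with $(X,Y)=(A,C)$ gives $w(A)\le\frac{|A|}{s}\,w(A,C)$. Since $|A|+s=|S|$ and $w(C)\ge 0$,

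$$
w(S)=w(A)+w(A,C)+w(C)\le\frac{|S|}{s}\,\bigl(w(A,C)+w(C)\bigr).
\tag{2}
$$

Together, (1) and (2) prove the lemma. □

## 5 Lower Bound

For completeness, we check the example from [2] showing that Theorem 3 cannot be improved.

**Theorem 4** ([2, Theorem 10]). *Let $k\ge2$ and let $d$ divide $k$. For every $n\ge2k$, there is an instance with $n$ vertices on which, for some way of breaking ties, the optimal weight is exactly $(2k-2)/(k+d-2)$ times the weight found by $d$-Greedy Augment.*

*Proof.* Among $n$ vertices, choose disjoint blocks $V_1,\dots,V_{k/d}$ of size $d$ and one further block $O$ of size $k$. Give weight 2 to the edges inside a block and weight 1 to all other edges. The triangle inequality holds because $2\le1+1$. The set $O$ is optimal, with weight $k(k-1)$.

Suppose that $T=V_1\cup\dots\cup V_{i-1}$. All edges leaving $T$ have weight 1, so no $d$-subset gains more than $d|T|+2\binom d2$, and $V_i$ gains exactly this amount. The algorithm may therefore select $V_1,\dots,V_{k/d}$ in order. Its output then has weight

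$$
\binom k2+\frac kd\binom d2=\frac{k(k+d-2)}{2},
$$

which gives the stated ratio. □

## 6 Discussion

The size of $S$ is what makes the proof short. If $S$ were the whole optimal solution, then $|B|+d-1$ would be smaller than $s-1$ at every step but the last, and (1) would account for only part of $w(C)$. The proofs in [2, 3] make up the deficit with a third family of triangles, having one vertex in $A$ and two in $C$, and must then balance the three families. After shrinking, there is no deficit.

The argument also recovers the averaged inequalities on which those proofs rest. Let $T$ be any set with $|T|+d\le k$. Choose $S$ uniformly among the $(|T|+d)$-subsets of $O$, and then choose $D$ as in Lemma 2. This experiment is invariant under permutations of $O-T$, so $D$ is a uniform $d$-subset of $O-T$. Averaging Lemma 2 over $S$ gives

$$
\mathbb E\,[\mathrm{aug}_T(D)]\ge\frac{d(|T|+d-1)}{2}\,OPT ,
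$$

which is inequality (3) of [2] in normalized form. For $d=1$ it reads

$$
w(T,O-T)\ge\frac{|T|\,|O-T|}{k(k-1)}\,w(O).
$$

This is the inequality that [3] derives with multipliers, so Lemma 2 can replace that calculation in the submodular setting as well.

Finally, Lemma 2 does not require the steps to have equal size. Suppose that step $i$ greedily adds $d_i\ge1$ vertices, where $\sum_i d_i=k$. As in Theorem 3, that step gains at least $\frac12 d_i(d_1+\dots+d_i-1)\,OPT$. Summing, the output has weight at least

$$
\frac12\left(\binom k2+\sum_i\binom{d_i}{2}\right)OPT .
$$

The example of Section 5 with $|V_i|=d_i$ attains this bound. This covers a shorter final step when $d$ does not divide $k$. It also covers the original algorithm of [5], whose step sizes are $2,1,\dots,1$.
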